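# Level Set Exchange Does Not Suffice for Polynomial-Time Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is M-convex if and only if the level sets of all its linear perturbations have an exchange property (EXC). This note shows that polynomial-time minimization is lost if (EXC) is assumed only for the level sets of the function itself, even when all values are distinct. On the base polyhedron that is a product of $n$ segments of length $2^n$, minimizing such functions takes $n^{\Theta(\log n)}$ evaluations, with or without randomization.

**Keywords:** M-convex function, base polyhedron, level set, query complexity.

## 1 Result

Let $V$ be a finite set and let $\chi_u$ be the unit vector of $u\in V$. Write $\mathrm{supp}^+(z)$ and $\mathrm{supp}^-(z)$ for the sets of positive and negative coordinates of $z\in\mathbf Z^V$. Following Murota [3], a function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$ is *M-convex* if it satisfies

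**(M-EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$:
$$f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v)\le f(x)+f(y).$$

Shioura [8] described these functions through their level sets $\mathrm L(f,\alpha)=\{x\mid f(x)\le\alpha\}$, using the following property of a set $S\subseteq\mathbf Z^V$.

**(EXC)** $\forall x,y\in S$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$: $\ x-\chi_u+\chi_v\in S$ or $y+\chi_u-\chi_v\in S$.

The weaker property (EXC$_{\rm w}$) asks for this only for some $u$, whenever $x\ne y$. Put $f[p](x)=f(x)+\sum_{w\in V}p(w)x(w)$.

**Theorem 1** ([8, Theorem 2]). *If $\mathrm{dom}\,f\neq\emptyset$, the following are equivalent.*

*(i) $f$ is M-convex.*

*(ii) For every $p\in\mathbf R^V$, all level sets of $f[p]$ satisfy (EXC).*

*(iii) For every $p\in\mathbf R^V$, all level sets of $f[p]$ satisfy (EXC$_{\rm w}$).*

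An M-convex function with bounded domain can be minimized, from a given point of the domain, in time polynomial in $|V|$ and the logarithm of the width of the domain [7]. The minimizers of $f$ depend only on its own level sets. We therefore ask whether the stronger condition (ii), assumed for $p=0$ alone, is enough for a polynomial algorithm.

Ties must be excluded, since a function that is $0$ at one point and $1$ on the rest of its domain requires exhaustive search. So we consider injective functions.

We use a very simple domain. Let $V=\{\pm1,\dots,\pm n\}$ and $D=\{0,1,\dots,W\}^n$. Putting $x(-i)=-x(i)$ identifies $D$ with an integral base polyhedron in $\mathbf Z^V$, a product of $n$ segments. Only exchanges with $v=-u$ stay in $D$. Hence, with $e_i=\chi_i-\chi_{-i}$, property (EXC) for $S\subseteq D$ reads
$$x,y\in S,\ \ x(i)>y(i)\quad\Longrightarrow\quad x-e_i\in S\ \text{ or }\ y+e_i\in S.\tag{1}$$

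Let $\mathcal E(n,W)$ be the class of functions with domain $D$ that are injective on $D$ and whose level sets all satisfy (EXC). In this class a local minimizer is a global one (Lemma 7).

The class is close to one for which a polynomial algorithm is known. For injective $f$, the *semistrict quasi M-convexity* of Murota and Shioura [4] replaces the inequality in (M-EXC) by
$$f(x-\chi_u+\chi_v)<f(x)\quad\text{or}\quad f(y+\chi_u-\chi_v)<f(y).\tag{2}$$
On a bounded integral base polyhedron, such functions can be minimized in polynomial time ([4], [5, Corollary 2.11]). Property (EXC) for the level sets instead compares both new values with $\max\{f(x),f(y)\}$.

**Example.** Let $f(0,0)=0$, $f(1,0)=1$, $f(1,1)=2$ and $f(0,1)=3$. Then $f\in\mathcal E(2,1)$, but (2) fails for $x=(1,1)$, $y=(0,0)$ and $u=1$. □

Let $Q_{\rm det}(n,W)$ be the least worst-case number of evaluations with which a deterministic algorithm finds the minimizer of every $f\in\mathcal E(n,W)$. Define $Q_{\rm ran}(n,W)$ in the same way for randomized algorithms with success probability at least $1/2$. Thus $Q_{\rm ran}\le Q_{\rm det}$. We write $\log$ for $\log_2$.

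Our main result answers the question in the negative.

**Theorem 2.** *Let $m,h\ge1$ be integers with $3^m\le W+1$ and $n>10h^22^h\ln(m+1)$. Then*
$$Q_{\rm ran}(n,W)\ \ge\ \sum_{j=0}^h\binom mj-2 .$$
*The bound remains valid if condition (ii) is assumed for all $p$ in any prescribed bounded set.*

On the domain $D$ there is an upper bound of the same type.

**Theorem 3.** *There is a constant $C$ such that, for $n,W\ge2$,*
$$Q_{\rm det}(n,W)\le\min\bigl\{\,Cn^2W\log W,\ \ (Cn^6\log W)^{\log n+6}\bigr\}.$$

**Corollary 4.** *Let $Q$ be $Q_{\rm det}$ or $Q_{\rm ran}$, let $W=W(n)\ge 2$, and let $n\to\infty$.*

*(a) If $W=2^n$, then $Q=n^{\Theta(\log n)}$.*

*(b) If $n^{\omega(1)}\le\log W\le2^{n^{o(1)}}$, then $Q=(\log W)^{(1+o(1))\log n}$.*

*(c) $Q$ is bounded by a polynomial in $n$ if and only if $W$ is.*

The closest lower bound we know is due to Baligács, Disser and Mosis [1]: finding the sink of an acyclic unique sink orientation of the $n$-cube takes $n^{\Omega(\log n)}$ orientation queries. These orientations are the ones induced by injective functions with $W=1$ whose level sets satisfy the weak property (EXC$_{\rm w}$). That bound does not carry over to (EXC), for which $O(n^2)$ evaluations suffice when $W=1$ (Section 3). Their construction and ours both use logarithmically many levels, each of which multiplies the number of queries and costs a constant factor in a threshold.

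Our proofs use ideas from the sign-preservation game of Qiao and Valiant [6]. In each coordinate, the random sequence of Section 2 is a version of their recursive binary search and of the oblivious strategy of Dagan et al. [2]. Hiding a random object behind a cardinality threshold is familiar from submodular lower bounds such as [9]. Our contribution is to realize $n$ such sequences by nested sets satisfying (EXC), in such a way that function values do not reveal their continuation.

The upper bound uses the biasing idea of [2]. A related sign rule with logarithmically many levels is applied to Tarski fixed points in [10]. We need to predict a position rather than choose a sign, and we give a complete proof in the Appendix.

## 2 Proof of Theorem 2

We begin by describing (EXC) geometrically. A *box* is a product of integer intervals. We write $G(i)$ for the $i$-th side of a box $G$, and $\mathrm{box}(X)$ for the smallest box containing $X$. A point $c\in D$ is a *center* of $S\subseteq D$ if $\mathrm{box}\{x,c\}\subseteq S$ for every $x\in S$. Sets with a given center are closed under unions and intersections.

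**Lemma 5.** *A nonempty set $S\subseteq D$ satisfies (EXC) if and only if it has a center.*

*Proof.* Let $c$ be a center. If $x(i)>y(i)$, then $x(i)>c(i)$ or $y(i)<c(i)$, which gives (1).

Conversely, assume (1) and put $c(i)=\max\{x(i)\mid x\in S,\ x-e_i\notin S\}$. Let $y\in S$. If $y(i)>c(i)$, then $y-e_i\in S$ by definition. If $y(i)<c(i)$, then $y+e_i\in S$, by (1) applied to a point $x$ attaining the maximum. So every unit step toward $c$ stays in $S$. ∎

For $t\in\{1,\dots,T\}$, $r\in\{0,\dots,nW\}$ and $x\in D$, let $\mathrm{rk}(t,r,x)$ be the rank of $(-t,r,x)$ among all such triples in lexicographic order. We write $\|\cdot\|$ for the $\ell_1$-norm.

**Lemma 6.** *Let $D=A_0\supseteq A_1\supseteq\dots\supseteq A_T=\emptyset$, and let $c_t$ be a center of both $A_{t-1}$ and $A_t$. Then*
$$f(x)=\mathrm{rk}(t,\|x-c_t\|,x)\qquad(x\in A_{t-1}\setminus A_t)\tag{3}$$
*defines a function in $\mathcal E(n,W)$. If $A_{T-1}\ne\emptyset$, the minimizer lies in $A_{T-1}$.*

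*Proof.* Injectivity and the last assertion are clear. For $x\in A_{t-1}\setminus A_t$ we have $\mathrm L(f,f(x))=A_t\cup(A_{t-1}\cap R)$, where $R$ consists of the $y\in D$ with $(\|y-c_t\|,y)\le(\|x-c_t\|,x)$ lexicographically. All three sets have center $c_t$, so Lemma 5 applies. ∎

We now construct a random chain whose center moves from $c_1$ to $c_T$, so that each evaluation reveals at most one further move with high probability.

**The tree.** Nodes are words over $\{0,1\}$, and the root is the empty word. Let $z(\nu)$ be the number of zeros in $\nu$, and write $\mu\preceq\nu$ if $\mu$ is a prefix of $\nu$, possibly equal to it. A node $\nu$ has children $\nu0$ and $\nu1$ if its length is less than $m$ and $z(\nu)<h$. Otherwise it is a leaf. By Pascal's rule, the number of leaves is
$$T=\sum_{j=0}^h\binom mj\le(m+1)^h .$$

List the leaves lexicographically as $\nu_1,\dots,\nu_T$. Let $\mu_t$ be the longest common prefix of $\nu_t$ and $\nu_{t+1}$. Then $\nu_t$ is $\mu_t0$ followed by ones, and $\nu_{t+1}$ is $\mu_t1$ followed by zeros. Each internal node equals $\mu_t$ for exactly one $t$, and has at most $m$ prefixes. For $\mu\preceq\rho$ put
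$$\Pi(\mu,\rho)=\{\lambda\mid\mu\preceq\lambda,\ \lambda0\preceq\rho\}.$$
This set has $z(\rho)-z(\mu)$ elements.

**The boxes.** Choose independent uniform sign vectors $\sigma(\lambda)\in\{-,+\}^n$ for the internal nodes $\lambda$. Assign the box $\{0,\dots,3^m-1\}^n$ to the root. Given $B(\lambda)$, divide each of its sides into thirds. The box $B(\lambda0)$ takes the middle third of every side. The box $B(\lambda1)$ takes the left or the right third of side $i$ according as the $i$-th sign of $\sigma(\lambda)$ is $-$ or $+$. Let $c_t$ be the least point of $B(\nu_t)$.

Put $\omega_t=(\sigma(\mu_1),\dots,\sigma(\mu_t))$. The order of the leaves gives two facts.

- The boxes $B(\rho)$ with $\rho\preceq\nu_t$, and hence $c_t$, are determined by $\omega_{t-1}$.
- The vectors $\sigma(\lambda)$ with $\lambda0\preceq\nu_t$ are independent of $\omega_{t-1}$.

**The sets.** Put
$$\Delta=10h\ln(m+1),\qquad k(\nu)=z(\nu)\,2^{z(\nu)}\Delta,\qquad\varepsilon=e^{-\Delta/2}=(m+1)^{-5h}.$$
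By assumption, $k(\nu)<n$ for every node. For a box $G$, let $\mathrm{out}(x,G)$ be the number of $i\in\{1,\dots,n\}$ with $x(i)\notin G(i)$, and put $\mathrm{out}(x,\emptyset)=n$. For a node $\mu$ define
$$P(\mu)=\{x\in D\mid\mathrm{out}(x,B(\rho))\le k(\rho)\ \text{ for all }\rho\preceq\mu\}.$$
For $1\le t<T$ and $\mu\preceq\mu_t$ define
$$H^\circ_t(\mu)=\mathrm{box}\Bigl(\bigcup_{\lambda\in\Pi(\mu,\nu_t)}B(\lambda1)\Bigr),\qquad H_t(\mu)=\mathrm{box}\bigl(\{c_t\}\cup H_t^\circ(\mu)\bigr),$$
$$F_t(\mu)=\{x\in P(\mu)\mid\mathrm{out}(x,H_t(\mu))\le k(\mu)\},\qquad A_t=\bigcup_{\mu\preceq\mu_t}F_t(\mu).$$
Define $F_t^\circ(\mu)$ and $A_t^\circ$ in the same way with $H_t^\circ$ in place of $H_t$. Finally put $A_0=D$ and $A_T=\emptyset$.

The box $H_t(\mu)$ contains the present and future centers below $\mu$. A shorter prefix $\mu$ looks further ahead, but its tolerance $k(\mu)$ falls with each zero removed. Claim 3 will show that the part it adds to $A_t$ is hard to hit.

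**Claim 1:** We have $A_{t+1}\subseteq A_t^\circ\subseteq A_t$ for $1\le t<T$. Both $c_t$ and $c_{t+1}$ belong to $A_t$ and are centers of it.

Every point of a box $G$ is a center of $\{x\in D\mid \mathrm{out}(x,G)\le k\}$, for any $k\geq 0$. For $\mu\preceq\mu_t$, the boxes $B(\mu)$ and $H_t(\mu)$ contain $c_t$ and $c_{t+1}$, since $c_{t+1}\in B(\mu_t1)$. This proves the second assertion. The inclusion $A_t^\circ\subseteq A_t$ is clear.

Let $t+1<T$ and $\mu\preceq\mu_{t+1}$. As $\mu$ is a prefix of $\nu_{t+1}$, there are two cases.

[Case 1: $\mu\preceq\mu_t$] A node $\lambda\in\Pi(\mu,\nu_{t+1})$ is either a proper prefix of $\mu_t$ or an extension of $\mu_t1$. In the first case $\lambda\in\Pi(\mu,\nu_t)$. In the second, $B(\lambda1)\subseteq B(\mu_t1)$. Moreover $c_{t+1}\in B(\mu_t1)$ and $\mu_t\in\Pi(\mu,\nu_t)$. Hence $H_{t+1}(\mu)\subseteq H_t^\circ(\mu)$, and so $F_{t+1}(\mu)\subseteq F_t^\circ(\mu)$.

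[Case 2: $\mu_t1\preceq\mu$] We have $H_t^\circ(\mu_t)=B(\mu_t1)$ and $k(\mu_t1)=k(\mu_t)$. Hence $F_{t+1}(\mu)\subseteq P(\mu_t1)=F_t^\circ(\mu_t)$. [End of Claim 1]

By Lemma 6, formula (3) gives a random function $f\in\mathcal E(n,W)$ whose minimizer lies in $A_{T-1}$.

**Claim 2:** Fix $\omega_{t-1}$, a point $x\in D$, nodes $\mu\preceq\rho\preceq\nu_t$, and a possibly empty box $G\subseteq B(\rho)$ with $\mathrm{out}(x,G)>k(\rho)$. Put
$$G'=\mathrm{box}\Bigl(G\cup\bigcup_{\lambda\in\Pi(\mu,\rho)}B(\lambda1)\Bigr).$$
Then $\Pr[\mathrm{out}(x,G')\le k(\mu)\mid\omega_{t-1}]\le\varepsilon$.

Let $j=z(\mu)$ and $g=|\Pi(\mu,\rho)|$. If $g=0$, then $G'=G$ and $k(\mu)=k(\rho)$, so the probability is zero. Assume $g\ge1$.

Consider a coordinate $i$ counted by $\mathrm{out}(x,G)$. Suppose that $x(i)$ is to the left of $G(i)$ and that all $\sigma(\lambda)$ with $\lambda\in\Pi(\mu,\rho)$ have $i$-th sign $+$. Then the $i$-th side of each $B(\lambda1)$ is to the right of that of $B(\lambda0)\supseteq B(\rho)\supseteq G$, so $x(i)\notin G'(i)$. If $x(i)$ is to the right of $G(i)$, the same holds with the sign $-$. If $G=\emptyset$, use $+$ when $x(i)\le\max B(\rho)(i)$, and $-$ otherwise.

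These sign events have probability $2^{-g}$ and are independent for different $i$. So $\mathrm{out}(x,G')$ is at least a binomial variable whose mean $E$ exceeds $2^{-g}k(\rho)=(j+g)2^j\Delta$. By the Chernoff bound, the probability in question is at most
$$\exp\Bigl(-\frac{(E-j2^j\Delta)^2}{2E}\Bigr)\le\exp\Bigl(-\frac{g^22^j\Delta}{2(j+g)}\Bigr)\le\varepsilon,$$
where the last step uses $g^22^j\ge g(j+1)\ge j+g$. [End of Claim 2]

For $1\le s\le t<T$, let $\lambda_{st}$ be the longest common prefix of $\nu_s$ and $\nu_{t+1}$. It is a prefix of $\mu_s$. Put
$$A_s^t=\bigcup_{\lambda_{st}\preceq\mu\preceq\mu_s}F_s(\mu)\ \subseteq\ A_s .$$
The sets $H_s(\mu)$ and $F_s(\mu)$ occurring here are determined by $\omega_t$. Indeed, besides $\omega_{s-1}$ they involve only the vectors $\sigma(\pi)$ with $\pi\in\Pi(\lambda_{st},\nu_s)$. For such $\pi$, all leaves below $\pi0$ are below $\lambda_{st}0$ and so precede $\nu_{t+1}$. Therefore $\pi\in\{\mu_1,\dots,\mu_t\}$.

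**Claim 3:** For every $x\in D$ and $1\le s\le t<T$,
$$\Pr[x\in A_t^\circ\mid\omega_{t-1}]\le m\varepsilon,\qquad\Pr[x\in A_s\setminus A_s^t\mid\omega_t]\le m\varepsilon .$$

For the first inequality, apply Claim 2 with $\rho=\nu_t$ and $G=\emptyset$ to each $\mu\preceq\mu_t$.

For the second, fix $\omega_t$ and write $\lambda=\lambda_{st}$. We may assume $x\notin F_s(\lambda)$. It suffices to show that $x\in F_s(\mu)$ has probability at most $\varepsilon$ for each proper prefix $\mu$ of $\lambda$. Since $P(\mu)$ is determined by $\omega_t$, we may also assume $x\in P(\mu)$.

If $x\notin P(\lambda)$, there is a node $\rho$ with $\mu\preceq\rho\preceq\lambda$ and $\mathrm{out}(x,B(\rho))>k(\rho)$, and we take $G=B(\rho)$. Otherwise we take $\rho=\lambda$ and $G=H_s(\lambda)$. In both cases $\rho$ and $G$ are determined by $x$ and $\omega_t$, and
$$H_s(\rho)\subseteq G\subseteq B(\rho),\qquad\mathrm{out}(x,G)>k(\rho).$$
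Since $\Pi(\mu,\nu_s)=\Pi(\mu,\rho)\cup\Pi(\rho,\nu_s)$, the box $G'$ of Claim 2 contains $H_s(\mu)$. So $x\in F_s(\mu)$ implies $\mathrm{out}(x,G')\le k(\mu)$. As $\rho\preceq\nu_{t+1}$, Claim 2 with $t+1$ in place of $t$ gives the bound. [End of Claim 3]

We now prove the theorem. We may assume $T\ge3$. Consider a deterministic algorithm making at most $T-3$ evaluations, all in $D$. After padding it and counting its output as a last query, it makes queries $x_1,\dots,x_{T-2}$.

Run it against the following substitute oracle. At the $t$-th query, let $s\ge1$ be the least index with $x_t\notin A_s^t$, where $A_{t+1}^t=\emptyset$, and answer $\mathrm{rk}(s,\|x_t-c_s\|,x_t)$. If the answers fit no function in the class, let the algorithm continue in some fixed way.

The $t$-th answer depends only on $x_t$ and $\omega_t$. By induction, $x_t$ is a function of $\omega_{t-1}$. So Claim 3 shows that, except with probability at most
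$$T^2m\varepsilon\le(m+1)^{1-3h}\le1/4,$$
we have $x_t\notin A_t^\circ$ and $x_t\notin A_s\setminus A_s^t$ for all $s\le t\le T-2$.

In that event $x_t\notin A_{t+1}$ by Claim 1, and every substitute answer equals $f(x_t)$. The run therefore coincides with the run on $f$. Its output $x_{T-2}$ lies outside $A_{T-1}$ and is not the minimizer.

Thus every deterministic algorithm with at most $T-3$ evaluations succeeds with probability at most $1/4$ on the random function $f$. Averaging over the coins of a randomized algorithm gives $Q_{\rm ran}\ge T-2$.

Finally, $f$ is injective and integer-valued. Given a bounded set of vectors $p$, choose $\kappa$ larger than the variation on $D$ of each of the corresponding linear functions. Then $(\kappa f)[p]$ orders $D$ exactly as $f$ does, so its level sets satisfy (EXC). Evaluating $\kappa f$ is equivalent to evaluating $f$. ∎

## 3 Proof of Theorem 3

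Let $f\in\mathcal E(n,W)$. The *neighbors* of $x\in D$ are the points $x\pm e_i$ in $D$.

**Lemma 7.** *Every point other than the minimizer has a neighbor of smaller value.*

*Proof.* Let $x$ be such a point, and let $y$ be a nearest other point of $S=\mathrm L(f,f(x))$. By symmetry assume $x(i)>y(i)$ for some $i$. By (1), $x-e_i\in S$ or $y+e_i\in S$. In the latter case $y+e_i=x$ by the choice of $y$. Hence $x-e_i\in S$ in both cases. ∎

By Lemma 5, each level set meets each axis-parallel line in an interval. So $f$ is strictly unimodal on the line, and binary search minimizes it there. Let $\gamma(x)\in D$ be the point whose $i$-th coordinate is that of the minimizer on the line through $x$ in direction $e_i$. Computing $\gamma(x)$ takes $O(n\log(W+1))$ evaluations.

**Lemma 8.** *If $\emptyset\ne X\subseteq\mathrm L(f,\alpha)$, then $\mathrm{box}\{\gamma(x)\mid x\in X\}\subseteq\mathrm L(f,\alpha)$.*

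*Proof.* Let $S_1\subset\dots\subset S_r=\mathrm L(f,\alpha)$ be the nonempty level sets up to $\alpha$, with centers $c_1,\dots,c_r$. Put $G_j=\mathrm{box}\{c_1,\dots,c_j\}$.

We show $G_j\subseteq S_j$ by induction, the case $j=1$ being clear. If $y\in G_{j+1}$ and $y'$ is the point of $G_j$ nearest to $y$, then $y\in\mathrm{box}\{y',c_{j+1}\}\subseteq S_{j+1}$.

Now let $y$ minimize $f$ on the line through $x\in X$ in direction $e_i$. The set $\mathrm L(f,f(y))$ is some $S_j$, and it meets this line only in $y$. This forces $c_j(i)=y(i)$. As this holds for every $i$, we get $\gamma(x)\in G_r$. ∎

By Lemma 8, a point is good if it lies in the box spanned by the future values of $\gamma$. We find such a point by playing the following game in each coordinate.

A position $c_0\in\{0,\dots,2^d-1\}$ is given. In round $t=1,\dots,T$, a predictor names $x_t$, and then an arbitrary position $c_t$ in the same range is revealed. Round $t$ is *low* if $x_t<c_s$ for all $s$ with $t\le s\le T$. It is *high* if $x_t>c_s$ for all these $s$.

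**Lemma 9.** *Let $d\ge1$, $r=\lceil\log n\rceil+3$, $N=20nr$ and $T=Nd\,((d+1)N^5)^r$. There is a deterministic predictor such that, for every sequence of positions, fewer than $T/n$ rounds are low or high.*

*Proof.* See the Appendix. ∎

We now prove the two bounds of Theorem 3.

[First bound] Start with any $b_0\in D$. For $t=0,1,\dots$, compute $c_t=\gamma(b_t)$. Stop if $c_t$ has no better neighbor. Otherwise let $b_{t+1}$ be a better neighbor of $c_t$.

Lemma 8 gives $f(b_{t+1})<f(c_t)\le f(b_t)$. It also shows that $\mathrm{box}\{c_s\mid s>t\}$ is contained in $\mathrm L(f,f(b_{t+1}))$, and so omits $c_t$. The boxes $\mathrm{box}\{c_s\mid s\ge t\}$ therefore decrease strictly, and there are at most $nW+1$ iterations. By Lemma 7 the last point is the minimizer. This takes $O(n^2W\log(W+1))$ evaluations, also when $W=1$.

[Second bound] Let $d=\lceil\log(W+1)\rceil$. Start with any $b_0\in D$ and $c_0=\gamma(b_0)$, and run the predictor of Lemma 9 in each coordinate. In round $t$, let $x_t$ be the vector of predictions, with $f(x_t)=+\infty$ if $x_t\notin D$. Take the better of $x_t$ and $b_{t-1}$. If it has no better neighbor, output it. Otherwise let $b_t$ be a better neighbor and reveal $c_t=\gamma(b_t)$ to the predictors.

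Suppose that all $T$ rounds pass without an output. By Lemma 9, some round $t$ is neither low nor high in any coordinate. Lemma 8 then gives
$$x_t\in\mathrm{box}\{c_t,\dots,c_T\}\subseteq\mathrm L(f,f(b_t)),$$
which contradicts $f(b_t)<f(x_t)$.

So the minimizer is found with $O(ndT)=O(((d+1)N^5)^{r+2})$ evaluations. Since $N^5=O(n^6)$ and $r+2\le\log n+6$, the bound follows. ∎

*Proof of Corollary 4.* The upper bounds follow from Theorem 3.

For the lower bounds in (a) and (b), put $m=\lfloor\log_3(W+1)\rfloor$ and take the largest $h$ allowed by Theorem 2. As $\ln(m+1)=n^{o(1)}$, we have $h=(1-o(1))\log n$. Hence
$$Q\ge(m/h)^h-2=(\log W)^{(1-o(1))\log n}.$$

For (c), suppose that $W$ is not polynomially bounded. Fix an integer $a\ge2$, and put $h=\lfloor(\log n)/2\rfloor$ and $m=ah$. Theorem 2 applies for infinitely many $n$ and gives $Q\ge a^h-2\ge n^{(\log a)/2}/a-2$. Since $a$ is arbitrary, $Q$ is not polynomially bounded. ∎

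**Remark 1.** If $f$ is M-convex with domain $D$, then (M-EXC) shows that $f(x+e_i)-f(x)$ depends only on $x(i)$ and is nondecreasing in it. So $f$ is separable convex, and $\gamma(x)$ is a minimizer for every $x$. For $W=2^n$, condition (ii) for all $p$ thus gives $O(n^2)$ evaluations. For injective functions, the same condition on any bounded set of $p$ containing $0$ gives $n^{\Theta(\log n)}$. □

**Remark 2.** Theorem 3 uses the product structure of $D$. We do not know whether injective functions with (EXC) level sets can be minimized with quasipolynomially many evaluations on every bounded integral base polyhedron. □

## Appendix: Proof of Lemma 9

The *dyadic intervals* are $\{0,\dots,2^d-1\}$ and the intervals obtained from it by repeated halving. Each position lies in $d+1$ of them. The *span* of a play is the smallest dyadic interval containing all its positions, including $c_0$.

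An *$(\alpha,\beta)$-strategy of length $T$* is a deterministic predictor for $T$ rounds such that, in every play, all predictions lie in the span, at most $\alpha T$ rounds are low, and at most $\beta T$ rounds are high.

We run strategies on blocks of consecutive rounds of a longer game. The last position before a block serves as its $c_0$. The span of the block is contained in that of the longer game. A round that is low (high) in the longer game is also low (high) in its block.

**Claim 1:** Given an $(\alpha,\beta)$-strategy of length $T$, there is a predictor for $T'=(d+1)N^3T$ rounds with the following property. Its predictions lie in the span, and every play determines a number $\varphi\in[0,1]$ such that at most $(\varphi\alpha+4/N)T'$ rounds are low and at most $((1-\varphi)\beta+4/N)T'$ rounds are high.

For a dyadic interval $J$, let $\mathrm{mid}(J)$ be the largest element of its left half, or its only element if $|J|=1$. A block with span $J$ has a position at most $\mathrm{mid}(J)$ and a position at least $\mathrm{mid}(J)$.

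Divide the rounds into $M=(d+1)N^3$ blocks of length $T$. A *regular* block runs the given strategy. It is *frequent* if at least $N^2$ earlier regular blocks had the same span, and *rare* otherwise. After a frequent block with span $J$, the next $N$ blocks (or all remaining blocks, if fewer) are *waiting* blocks, in which we always predict $\mathrm{mid}(J)$. All other blocks are regular. All predictions lie in the span of the whole play.

Below, low and high refer to the game of length $T'$. We set aside three kinds of blocks.

1. *Frequent blocks.* Each of them except the last is followed by $N$ waiting blocks. So there are at most $M/N+1\le2M/N$.

2. *Waiting blocks containing a low or high round.* A prediction $\mathrm{mid}(J)$ is neither low nor high if a later regular block has span $J$. So for each $J$, only the last group of waiting blocks counts. At most $M/N^2$ intervals are spans of frequent blocks, which gives at most $M/N$ blocks.

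3. *Rare blocks containing both a low and a high round.* The final position $c_{T'}$ lies between two predictions of such a block, and hence in its span. There are $d+1$ possible spans, each with at most $N^2$ rare blocks. This gives at most $M/N$ blocks.

Together these blocks have at most $4T'/N$ rounds. Every other block with a low or high round is rare and has rounds of only one of the two types. Let $\varphi M$ be the number of those with a low round. At most $(1-\varphi)M$ have a high round, and the bounds follow. [End of Claim 1]

Let $\mathcal S(T,v,\delta)$ be the statement that an $(\alpha+\delta,\beta+\delta)$-strategy of length $T$ exists for all $\alpha,\beta>0$ with $\alpha\beta\ge v^2$.

**Claim 2:** $\mathcal S(Nd,1,1/N)$ holds.

Predict the least element of the smallest dyadic interval containing the positions seen so far. A round can be high only if this interval grows in that round, which happens at most $d$ times. This is a $(1,1/N)$-strategy of length $Nd$. By symmetry there is also a $(1/N,1)$-strategy. Since $\alpha\beta\ge1$ implies $\alpha\ge1$ or $\beta\ge1$, one of the two suffices. [End of Claim 2]

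**Claim 3:** For $v>0$, $\mathcal S(T,v,\delta)$ implies $\mathcal S\bigl((d+1)N^5T,\ (\tfrac12+\tfrac2N)v,\ \delta+\tfrac4N\bigr)$.

Let $\alpha\beta\ge(\frac12+\frac2N)^2v^2$. We play $N^2$ phases of length $T'=(d+1)N^3T$. We keep budgets $a$ and $b$ for the low and the high rounds, initially $a=N^2\alpha$ and $b=N^2\beta$. Put $q=\sqrt{ab}/v$. Initially $q\ge N^2/2+2N$.

Since $(a/q)(b/q)=v^2$, there is an $(a/q+\delta,\,b/q+\delta)$-strategy of length $T$. In each phase we apply Claim 1 to it. With the resulting $\varphi$, we update
$$a\leftarrow a\Bigl(1-\frac\varphi q\Bigr),\qquad b\leftarrow b\Bigl(1-\frac{1-\varphi}q\Bigr).$$
If $q\ge N$, the budgets stay positive and the new value $q'$ satisfies
$$q'^2\ge q^2-q\ge\Bigl(q-\frac12-\frac1N\Bigr)^2 .$$
So $q$ falls by at most $\frac12+\frac1N$ per phase, and $q\ge N$ holds throughout the $N^2$ phases.

A phase has at most $(\varphi a/q+\delta+4/N)T'$ low rounds, where $\varphi a/q$ is the decrease of $a$ in that phase. These decreases sum to at most $N^2\alpha$. So at most $(\alpha+\delta+4/N)N^2T'$ rounds are low. The same argument applies to the high rounds. [End of Claim 3]

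Starting from Claim 2, apply Claim 3 $r$ times. We obtain $\mathcal S(T,v,\delta)$ with $T$ as in Lemma 9 and
$$v=2^{-r}\Bigl(1+\frac4N\Bigr)^r\le\frac{e^{1/(5n)}}{8n}<\frac1{4n},\qquad\delta=\frac{4r+1}N<\frac1{4n}.$$
Taking $\alpha=\beta=v$, at most $2(v+\delta)T<T/n$ rounds are low or high. ∎
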